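\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\wid}{\mathsf{w}}
\newcommand{\HL}{\mathsf{H}}
\DeclareMathOperator{\var}{\mathsf{Var}}
\DeclareMathOperator{\sd}{\mathsf{sd}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Uniformly efficient transportation of causal effects when the drivers of study heterogeneity are unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang et al.\ (2026) showed that a treatment effect transported through mediators can be estimated more precisely when one knows which covariates distinguish the two populations. Their estimator for the case in which these covariates are unknown is irregular. We determine how much of the gain is compatible with uniformly valid inference. We suppose that one of $K$ candidate dimension reductions is correct, where $\log K=o(\sqrt n)$, and we require no separation between correct and incorrect candidates. Let $\rho_k^2$ be the increase in the efficiency bound caused by also adjusting for candidate $k$. When these increments are small, the cost of not knowing the correct candidate is governed by the root $b$ of $\sum_k\exp\{-b^2/(2\rho_k^2)\}=1$. If $b\to0$, a min--max of one-step estimators uniformly attains the efficiency bound for a known reduction. For general $b$ we construct an estimator and an equal-tailed confidence interval whose risk and length have explicit constants. Matching lower bounds show that these constants are the best that can be guaranteed from the increments, and that the condition $b\to0$ cannot be weakened.
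\end{abstract}

\section{Introduction}

Transporting a treatment effect from a source to a target population requires adjusting for the ways in which the two differ. The differences may involve baseline covariates and also variables measured after treatment (Rudolph and van der Laan, 2017). Adjusting for all of them is costly in precision, and part of the cost can be avoided if the populations differ only through a summary of the covariates (Rudolph et al., 2025).

Zhang et al.\ (2026) developed this idea in the presence of mediators and intermediate confounders. If population membership depends on the covariates through a \emph{known} transformation $V$, their one-step estimator is asymptotically normal, with a variance below the nonparametric bound (their Theorems 1 and 4 and Lemma 1). For unknown $V$ they propose a collaborative estimator, following Benkeser et al.\ (2020). They note that it is irregular and leave the consequences open. The issue is visible in their second simulation. There, knowing $V$ reduces the mean squared error by 31--36\%, whereas the collaborative estimator reduces it by at most about 7\% and has coverage of 89--93\%.

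Other data-driven reductions have been studied by van der Laan et al.\ (2023), Christgau and Hansen (2024) and de Aguas (2026). Guarantees in this literature typically hold at a fixed law, hold within an oracle submodel, or concern a data-dependent parameter. The obstacle to uniformity is that a reduction can be wrong by too little to be detected and still by enough to bias the estimate (Leeb and P\"otscher, 2005). Uniform results are available for linear functionals on unions of convex sets (Cai and Low, 2004; Juditsky and Nemirovski, 2020) and on sparsity classes (Cai and Guo, 2017; Collier et al., 2017). They determine the risk up to constant or logarithmic factors. This is too coarse for the present question, because the efficiency gain is itself a constant factor.

In this paper we replace the known transformation by a list of arbitrary candidates, one of which is valid. Each candidate may reduce both the selection mechanism and the outcome mechanism. Our first contribution is a condition under which the known-$V$ limit theorem holds \emph{uniformly without knowledge of $V$}. Our second is an estimator and a confidence interval that retain part of the gain when this condition fails. The interval is valid in every regime and is never longer than the nonparametric Wald interval. Our third is a lower bound that matches the condition, the risk and the length, including their constants.

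The min--max aggregation of pairwise estimators that we use is due to Juditsky and Nemirovski (2020). Bounding each estimator separately would give an error of order $\sqrt{(\log K)/n}$, which is worse than making no reduction. We show instead that the aggregate equals the oracle estimator plus an asymptotically nonrandom bias, and we find the sharp bound on that bias. This reduces the task to combining an unbiased estimator with one of bounded bias, for which we use the solutions of Donoho (1994), Armstrong and Koles\'ar (2018) and Armstrong et al.\ (2024).

Section~\ref{sec:model} describes the model, and Section~\ref{sec:theory} gives the expansion of the min--max aggregate. Section~\ref{sec:est} contains the estimators, the main theorem and the lower bounds. Section~\ref{sec:disc} discusses limitations. Proofs are in the Appendix.

\section{Causal model and identification}\label{sec:model}

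\subsection{Preliminaries on transportability with mediators}

We observe $n$ independent copies of $O=(S,W,A,X,SY)$. The indicator $S$ is $1$ in the source population and $0$ in the target population, $W$ contains the baseline covariates, and $A$ is a binary treatment. The vector $X=(M,Z)$ collects mediators and intermediate confounders, and $Y$ is the outcome. Table~\ref{tab:not} defines the nuisance parameters. We write $\|\cdot\|$ for the $L^2(\P)$ norm and $\P g=\int g\,d\P$.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:not}
\begin{tabular}{ll@{\qquad}ll}
\toprule
Symbol&Definition&Symbol&Definition\\
\midrule
$t$&$\P(S=0)$&$m$&$\E(Y\mid A,W,X,S=1)$\\
$e$&$\P(S=1\mid W)$&$h$&$\E(m\mid A,W,S=0)$\\
$q$&$\P(S=1\mid A,W,X)$&$f$&$h(1,W)-h(0,W)$\\
$e_A$&$\P(A=1\mid W,S=0)$&$\pi$&$(A-e_A)/\{e_A(1-e_A)\}$\\
$\theta$&$\E(f\mid S=0)$&$\omega$&$\pi(1-q)/q$\\
\bottomrule
\end{tabular}
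\end{table}

Suppose that treatment is unconfounded given $W$ in the target population, that the mean of $Y$ given $(A,W,X)$ is common to the two populations, and that positivity holds. Then $\theta$ equals $\E\{Y(1)-Y(0)\mid S=0\}$, and its nonparametric efficient influence function (EIF) is
\begin{equation}\label{eq:D}
\D_\theta=t^{-1}\big[S\omega(Y-m)+(1-S)\pi(m-h)+(e-S)(f-\theta)+(1-e)(f-\theta)\big]
\end{equation}
(Rudolph and van der Laan, 2017; Zhang et al., 2026). Let $\sigma^2=\var\D_\theta$, and let $\tilde\theta$ be the associated one-step estimator. As in Theorem~1 of Zhang et al.\ (2026), the law of $X$ given $(A,W,S)$ is left unrestricted.

\subsection{Leveraging a list of candidate reductions}

A \emph{candidate} is a pair of known transformations $V_k=V_k(W)$ and $R_k=R_k(A,W,X)$, for $k=1,\dots,K$.

\begin{assumption}[One valid candidate]\label{a:valid}
There is an unknown index $*\in\{1,\dots,K\}$ such that $S\indep W\mid V_*$ and $Y\indep(A,W,X)\mid R_*,S=1$.
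\end{assumption}

If every $R_k$ is $(A,W,X)$, the second condition is vacuous, and we say that there is no outcome reduction. With no outcome reduction and $K=1$, Assumption~\ref{a:valid} is the known-heterogeneity assumption of Zhang et al.\ (2026).

For an index set $J$, put $V_J=(V_k)_{k\in J}$ and $R_J=(R_k)_{k\in J}$. This pair is valid whenever $*\in J$. Define $l_J=\E(f\mid V_J)$, $\omega_J=\E(\omega\mid R_J,S=1)$ and
\[
c_J=t^{-1}\big[S(\omega-\omega_J)(Y-m)+(e-S)(f-l_J)\big],\qquad \D_J=\D_\theta-c_J,\qquad\sigma_J^2=\var\D_J.
\]
A subscript such as $ijk$ stands for the set $\{i,j,k\}$, so repeated indices are merged. We call $\sigma_*^2$ the \emph{oracle variance} and $\Delta=\sigma^2-\sigma_*^2$ the \emph{oracle gain}.

\begin{assumption}[Boundedness and positivity]\label{a:bd}
For a constant $B$, we have $|Y|\le B$, $e_A,q\in[1/B,1-1/B]$ and $\sigma_*^2\ge1/B$.
\end{assumption}

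\begin{lemma}[Efficiency gains and their increments]\label{l:geom}
Suppose Assumptions~\ref{a:valid} and~\ref{a:bd} hold and $*\in J\subseteq J'$. Then $\D_J$ is the EIF in the model in which $(V_J,R_J)$ is known to be valid. Moreover, $\E c_J=0$,
\[
\E(\D_\theta c_J)=\|c_J\|^2=\sigma^2-\sigma_J^2,\qquad\text{and}\qquad\|c_J-c_{J'}\|^2=\sigma_{J'}^2-\sigma_J^2.
\]
\end{lemma}

\begin{remark}
With no outcome reduction, $\D_*$ is the function $\D_\lambda$ of Zhang et al.\ (2026), and $\Delta$ is the gain in their Lemma~1. Outcome reductions supply the second gain sought by collaborative estimation. For example, suppose $e_A=1/2$ and $(V_*,R_*)=(e,m)$, and let $r_S=\P(S=1\mid m)$. Then $\omega_*=\E(\pi\mid m,S=0)(1-r_S)/r_S$. Their collaborative estimating function differs from $\D_*$ only in using the weight $\pi(1-r_S)/r_S$. Since $|\pi|=2$, its variance is at least $\sigma_*^2$.
\end{remark}

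The law, the list and the dimension of the data may all change with $n$, while $B$ stays fixed. Our results hold along every sequence satisfying the assumptions. They are therefore uniform over any class of laws on which the assumptions hold uniformly.

\section{Preliminary theory for estimation}\label{sec:theory}

\subsection{The price of a list}

For $y\in\mathbb R^K$ and $0<\nu\le1$, define
\[
\wid_\nu(y)=\inf\Big\{x>0:\sum_{k:\,y_k\ne0}\exp\{-x^2/(2y_k^2)\}\le\nu\Big\}.
\]
From now on, $\nu=\nu_n\le1/8$ is a sequence tending to zero, as slowly as we please, and $L=\log(K/\nu)$.

\begin{lemma}[Properties of $\wid_\nu$]\label{l:norm}
The function $\wid_\nu$ is a norm, is nondecreasing in each $|y_k|$, and satisfies
\[
2\log(1/\nu)\|y\|_\infty^2\le\wid_\nu(y)^2\le2L\|y\|_\infty^2,\qquad
0\le\wid_\nu(y)^2-\wid_1(y)^2\le2\log(1/\nu)\|y\|_\infty^2.
\]
\end{lemma}

The \emph{increments} of the list and its \emph{price} are
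\begin{equation}\label{eq:b}
\rho_{jk}=(\sigma^2_{*jk}-\sigma^2_{*j})^{1/2},\qquad b_n=\max_j\wid_\nu(\rho_{j1},\dots,\rho_{jK}).
\end{equation}
Thus $\rho_{jk}^2$ is the precision lost by adjusting for candidate $k$ in addition to $*$ and $j$. By Lemma~\ref{l:norm}, $b_n\le\sqrt{2L}\max\rho_{jk}$. If $\max\rho_{jk}^2\log(1/\nu)\to0$, then $\nu$ may be replaced by $1$ in \eqref{eq:b} at a cost of $o(1)$, which gives the equation in the abstract.

\subsection{Bias of the min--max aggregate}

Consider a symmetric array of estimators whose entry $(j,k)$ adjusts for both candidates $j$ and $k$. Every entry in row $*$ and column $*$ is valid, and the min--max of the array lies between two such entries. The next lemma turns this observation into an expansion. Let $\P_N$ be the empirical measure of $N$ independent observations, and let $\G_N=\sqrt N(\P_N-\P)$.

\begin{lemma}[Expansion of the min--max aggregate]\label{l:mm}
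Let $g_{jk}=g_{kj}$, $1\le j,k\le K$, be nonrandom functions bounded by $B$. Put $d_{jk}=\|g_{jk}-g_{jj}\|$, $d=\max_{j,k}d_{jk}$, $\varepsilon=\sqrt N\max_k|\P g_{*k}|$ and
\[
\Gamma=\sqrt N\min_j\max_k\P_Ng_{jk}-\G_Ng_{**}.
\]
There is a nonrandom $\beta$ with $|\beta|\le\wid_\nu(d_{*1},\dots,d_{*K})$ such that
\[
\{\E(\Gamma-\beta)^2\}^{1/2}\le9d+\varepsilon+9B(L^2/N)^{1/4}+2BL/\sqrt N.
\]
\end{lemma}

No condition is placed on the means $\P g_{jk}$ outside row and column $*$. This is why invalid candidates need not be detectable.

\subsection{Estimation with a bounded bias}

For a standard normal variable $G$, let
\[
\psi(x)=\inf_\delta\sup_{|\mu|\le x}\E\{\delta(\mu+G)-\mu\}^2 .
\]
We use the following classical facts (Casella and Strawderman, 1981; Donoho et al., 1990). The function $\psi$ is continuous and increasing, $\psi(x)\le x^2/(1+x^2)$, and $\psi(x)\to\psi(\infty)=1$ as $x\to\infty$. For finite $x$, the minimax rule $\delta_x$ is the posterior mean under a finitely supported prior on $[-x,x]$ whose Bayes risk is $\psi(x)$. The derivative of $\delta_x$ is a posterior variance, so $\delta_x$ is $x^2$-Lipschitz.

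For intervals, fix $\alpha\in(0,1)$, put $z=\Phi^{-1}(1-\alpha/2)$, and define
\begin{equation}\label{eq:H}
\HL(\sigma,\Delta,b)=\min_{0\le a\le1}\Big[z\{\sigma^2-(2a-a^2)\Delta\}^{1/2}+ab\Big].
\end{equation}
This equals $b+\sigma_*(z^2-b^2/\Delta)^{1/2}$ if $b<z\Delta/\sigma$, and $z\sigma$ otherwise (Appendix~\ref{app:lower}, Step~5).

\section{Proposed estimators}\label{sec:est}

\subsection{Construction}

Split the sample into three folds of sizes $n_1$, $n_2$ and $N$. Let $\|\cdot\|_{n_2}$ be the empirical $L^2$ norm on the second fold, and let $\P_N$ be the empirical measure of the third.

\begin{description}
\item[Step 1] On the first fold, compute $\hat t$, $\hat f$, $\hat\omega$ and an estimate $\hat\sigma$ of $\sigma$. For each $J$ with $1\le|J|\le3$, regress $S$ and $\hat f$ on $V_J$ to obtain $\hat e_J$ and $\hat l_J$. Among source observations, regress $Y$ and $\hat\omega$ on $R_J$ to obtain $\hat m_J$ and $\hat\omega_J$. With no outcome reduction, take $\hat\omega_J=\hat\omega$. Set
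\[
\hat c_J=\hat t^{-1}\big[S(\hat\omega-\hat\omega_J)(Y-\hat m_J)+(\hat e_J-S)(\hat f-\hat l_J)\big].
\]
\item[Step 2] For each $i$, compute
\[
\hat b_i=\max_j\wid_\nu\big((\|\hat c_{ijk}-\hat c_{ij}\|_{n_2})_{k\le K}\big).
\]
Let $I$ minimize $\hat b_i$. Put $\hat b=\hat b_I$ and $\hat\Delta=\min(\|\hat c_I\|_{n_2}^2,\hat\sigma^2)$.
\item[Step 3] Form the one-step estimators $\tilde\lambda_J=\tilde\theta-\P_N\hat c_J$ and their aggregate
\[
\hat\lambda=\min_j\max_k\tilde\lambda_{Ijk}.
\]
\item[Step 4] With $\hat x=\hat b/\hat\Delta^{1/2}$, compute
\[
\check\lambda=\hat\lambda-(\hat\Delta/N)^{1/2}\,\delta_{\hat x}\big\{(N/\hat\Delta)^{1/2}(\hat\lambda-\tilde\theta)\big\}.
\]
If $\hat\Delta=0$, take $\check\lambda=\tilde\theta$.
\item[Step 5] Let $\hat\HL=\HL(\hat\sigma,\hat\Delta,\hat b)$, and let $\hat a$ attain the corresponding minimum in \eqref{eq:H}. Report the interval
\[
\tilde\theta+\hat a(\hat\lambda-\tilde\theta)\pm\hat\HL/\sqrt N .
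\]
\end{description}

The index $I$ is not an estimate of $*$, and it need not be valid. With no outcome reduction, $\tilde\lambda_J$ is a sample-split version of the estimator of Zhang et al.\ (2026) with $V=V_J$.

\subsection{Weak convergence, risk and coverage}

\begin{assumption}[Nuisance estimation]\label{a:nuis}
\leavevmode
\begin{enumerate}[(i)]
\item $n_1+n_2=o(n)$, $L^2=o(n_2)$, and all $\hat c_J$ are bounded by $B$.
\item $\sqrt n(\tilde\theta-\theta)=n^{-1/2}\sum_i\D_\theta(O_i)+o_\P(1)$ and $\hat\sigma=\sigma+o_\P(1)$.
\item With maxima taken over the sets $J\ni*$ of size at most three,
\[
\max_J\|\hat c_J-c_J\|=o_\P(L^{-1/2}),\qquad\max_J|\P\hat c_J|=o_\P(n^{-1/2}).
\]
\end{enumerate}
\end{assumption}

These are the usual conditions for a one-step estimator, imposed uniformly over the valid sets. Indeed, for $J\ni*$ the errors $\hat m_J-m$ and $\hat e_J-e$ are functions of $R_J$ and $V_J$, respectively, so
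\[
|\hat t\,\P\hat c_J|\le\|\hat m_J-m\|\big(\|\hat\omega-\omega\|+\|\hat\omega_J-\omega_J\|\big)+\|\hat e_J-e\|\big(\|\hat f-f\|+\|\hat l_J-l_J\|\big).
\]
Hence (iii) holds for bounded fits whose errors are uniformly $o_\P(n^{-1/4})$. If the learners converge polynomially faster than this, one may take $n_1\asymp n/\log n$. Fits for sets that omit $*$ may be arbitrarily poor.

\begin{theorem}[Uniform inference with an unknown reduction]\label{t:main}
Suppose Assumptions~\ref{a:valid}--\ref{a:nuis} hold.
\begin{enumerate}[(i)]
\item If $b_n\to0$, then
\[
\sqrt n(\hat\lambda-\theta)=n^{-1/2}\sum_{i=1}^n\D_*(O_i)+o_\P(1).
\]
In particular, $\sqrt n(\hat\lambda-\theta)/\sigma_*\xrightarrow{d}\mathcal N(0,1)$. Also, $\hat\sigma^2-\hat\Delta=\sigma_*^2+o_\P(1)$.
\item If $b_n=O(1)$, the expansion in (i) holds with an added term $\beta_n$. This term is a function of the first two folds and satisfies $|\beta_n|\le b_n+o_\P(1)$. If in addition $\liminf\Delta>0$, then for every $C<\infty$,
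\[
\E\min\{C,n(\check\lambda-\theta)^2\}\le\sigma_*^2+\Delta\,\psi(b_n/\sqrt\Delta)+o(1).
\]
\item With no condition on $b_n$, the interval in Step~5 misses $\theta$ on each side with probability at most $\alpha/2+o(1)$. Moreover, $\hat\HL\le z\hat\sigma$ and $\hat\HL\le\HL(\sigma,\Delta,b_n)+o_\P(1)$.
\end{enumerate}
\end{theorem}

When $K=1$ we have $b_n=0$, so part (i) contains the sample-split form of Theorem~4 of Zhang et al.\ (2026). The bound in (ii) is at most $\sigma^2-\Delta^2/(\Delta+b_n^2)+o(1)$. Every bounded price therefore leaves a strict uniform improvement over $\tilde\theta$.

The following corollary covers an unknown subset of covariates.

\begin{coro}[Unknown subset of covariates]\label{c:sub}
Let $W$ have $p\to\infty$ coordinates that are independent in the pooled population. Let the list consist of all subsets of $s$ coordinates, with no outcome reduction, and take $\nu=1/p$. Put $\iota=\max_i\E\var(f\mid W_{-i})$, where $W_{-i}$ omits coordinate $i$. If Assumptions~\ref{a:valid}--\ref{a:nuis} hold and $s^2\iota\log p\to0$, then the conclusions of Theorem~\ref{t:main}(i) hold and $\Delta\ge B^{-2}\var f-o(1)$.
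\end{coro}

For example, if the coordinates are uniform signs and $f=\tanh(p^{-1/2}\sum_iW_i)$, then $\iota\le1/p$. When $s^2\log p=o(p)$, the oracle gain is then bounded away from zero and is attained in full. The selection score may depend on its $s$ covariates arbitrarily weakly, so that they cannot be recovered from the data.

\subsection{Optimality}

The next theorem starts from any nondegenerate law in the model of Zhang et al.\ (2026) and any profile of small increments. It constructs a list with that profile for which every part of Theorem~\ref{t:main} is sharp.

\begin{theorem}[Matching lower bounds]\label{t:lower}
Fix a law $\P$ with $S\indep W\mid V$ and with $\var(f\mid V)$ bounded away from zero. Suppose Assumption~\ref{a:bd} holds, where $\sigma_*^2$ and $\Delta$ refer to $V$ with no outcome reduction. Let $K$ and $\rho=(\rho_1,\dots,\rho_K)\in(0,\infty)^K$ depend on $n$, with
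\[
L^2=o(n),\qquad\|\rho\|_\infty^2\log(1/\nu)\to0,\qquad\wid_1(\rho)\to b\in[0,\infty].
\]
Append binary covariates $U_1,\dots,U_K$ to $W$, and use the list $V_k=(V,U_k)$ with no outcome reduction. There are families $\mathcal P_n$ of laws for the enlarged data, each containing an extension $\P_0$ of $\P$, with the following properties.
\begin{enumerate}[(a)]
\item Uniformly on $\mathcal P_n$, Assumptions~\ref{a:valid} and~\ref{a:bd} hold, and Assumption~\ref{a:nuis} holds for suitable fits. The two variances tend to $\sigma^2$ and $\sigma_*^2$, the increments satisfy $\rho_{jk}=\{1+o(1)\}\rho_k+o(L^{-1/2})$ for $k\notin\{*,j\}$, and $b_n\to b$.
\item Every sequence of estimators $T_n$ satisfies
\[
\lim_{C\to\infty}\liminf_{n\to\infty}\sup_{\P'\in\mathcal P_n}\E_{\P'}\min\big[C,n\{T_n-\theta(\P')\}^2\big]\ge\sigma_*^2+\Delta\,\psi(b/\sqrt\Delta).
\]
\item Suppose an interval misses $\theta(\P')$ on each side with probability at most $\alpha/2+o(1)$, uniformly on $\mathcal P_n$. If its length is at most $2\ell/\sqrt n$ with $\P_0$-probability tending to one, then $\ell\ge\HL(\sigma,\Delta,b)$.
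\item If $b>0$ and $\sqrt n\{T_n-\theta(\P')\}\xrightarrow{d}\mathcal N(0,\sigma_T^2)$ uniformly on $\mathcal P_n$, then $\sigma_T^2\ge\sigma^2$.
\end{enumerate}
\end{theorem}

Parts (a) and (b), together with Theorem~\ref{t:main}, identify the asymptotic minimax risk on $\mathcal P_n$. It is attained by $\check\lambda$ for finite $b$ and by $\tilde\theta$ for $b=\infty$. Part (d) shows that uniform centered normal limits admit no intermediate case on these families: the whole gain is available when $b=0$, and none of it when $b>0$. This applies in particular to collaborative estimators. A gain in mean squared error persists for all finite $b$, and a gain in equal-tailed interval length persists exactly when $b<z\Delta/\sigma$.

\section{Discussion}\label{sec:disc}

An analyst can obtain the full benefit of a dimension reduction, with uniformly valid inference, without being able to identify the reduction. It is enough that each competing candidate explains little of the remaining variation in the conditional treatment effect and in the weights. The price $b_n$ makes this requirement precise, and the procedure estimates the bias bound that it needs from the data.

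The results have several limitations. Theorem~\ref{t:lower} concerns the worst case among lists with given increments, and a particular list may be easier. For instance, the sequence-model rates of Collier et al.\ (2017) suggest that the logarithm in Corollary~\ref{c:sub} can be removed for additive $f$. Optimality of the interval is proved among equal-tailed intervals. The procedure needs a valid candidate and fits on the order of $K^3$ regressions. Faster implementations and finite-sample performance remain to be studied.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Armstrong, T. B., Kline, P. and Sun, L. (2024). Adapting to misspecification. arXiv:2305.14265.
\item Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683.
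\item Benkeser, D., Cai, W. and van der Laan, M. J. (2020). A nonparametric super-efficient estimator of the average treatment effect. \emph{Statist. Sci.} 35, 484--495.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.
\item Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.} 32, 552--576.
\item Casella, G. and Strawderman, W. E. (1981). Estimating a bounded normal mean. \emph{Ann. Statist.} 9, 870--878.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.
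\item Christgau, A. M. and Hansen, N. R. (2024). Efficient adjustment for complex covariates: gaining efficiency with DOPE. arXiv:2402.12980.
\item Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45, 923--958.
\item de Aguas, J. (2026). Collaborative representations for targeted causal inference under outcome selection. arXiv:2610.08073.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
\item Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18, 1416--1437.
\item Han, T. S. and Verd\'u, S. (1993). Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39, 752--772.
\item Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. \emph{Inf. Inference} 9, 423--453.
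\item Leeb, H. and P\"otscher, B. M. (2005). Model selection and inference: facts and fiction. \emph{Econometric Theory} 21, 21--59.
\item Rudolph, K. E. and van der Laan, M. J. (2017). Robust estimation of encouragement design intervention effects transported across sites. \emph{J. R. Stat. Soc. B} 79, 1509--1525.
\item Rudolph, K. E., Williams, N. T., Stuart, E. A. and D\'iaz, I. (2025). Improving efficiency in transporting average treatment effects. \emph{Biometrika}, asaf027.
\item van der Laan, L., Carone, M., Luedtke, A. and van der Laan, M. (2023). Adaptive debiased machine learning using data-driven model selection techniques. arXiv:2307.12544.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Zhang, X., Rudolph, K. E., Pike, J. R., Liu, R., Santacatterina, M. and D\'iaz, I. (2026). More efficient transportation of causal effects using mediators. arXiv:2610.31568.
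\end{list}}

\appendix
\section{Appendix}

We use two inequalities from Boucheron et al.\ (2013, Chapters 2 and 3). Bernstein's inequality states that a sum of independent centered variables, each bounded by $c$ and with total variance at most $v$, exceeds $\sqrt{2vy}+cy/3$ in absolute value with probability at most $2\exp(-y)$. The Efron--Stein inequality states that a function $F$ of independent variables satisfies $\var F\le\sum_i\E(F-F_i)^2$, where $F_i$ is any function that omits the $i$th variable.

\subsection{Efficiency gains (Lemma~\ref{l:geom})}

In the model in which $(V_J,R_J)$ is valid, the tangent space is the orthogonal sum of four spaces:
\begin{enumerate}[(1)]
\item functions $Sg(Y,R_J)$ with $\E(g\mid R_J,S=1)=0$;
\item functions of $(A,X,S,W)$ with mean zero given $(S,W)$;
\item functions $(e-S)g(V_J)$;
\item centered functions of $W$.
\end{enumerate}
The four terms of
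\begin{equation}\label{eq:DJ}
\D_J=t^{-1}\big[S\omega_J(Y-m)+(1-S)\pi(m-h)+(e-S)(l_J-\theta)+(1-e)(f-\theta)\big]
\end{equation}
lie in these spaces, in order.

The first term of $c_J$ has mean zero given $(S,W,A,X)$, so it is orthogonal to (2)--(4). It is orthogonal to (1) because $\E\{(Y-m)g(Y,R_J)\mid A,W,X,S=1\}$ is a function of $R_J$. The second term of $c_J$ is a function of $(S,W)$ with mean zero given $W$, so it is orthogonal to (1), (2) and (4). It is orthogonal to (3) because $e(1-e)$ is a function of $V_J$.

Thus $\E c_J=0$, and $\D_J$ is the projection of $\D_\theta$ on the tangent space. The tangent spaces increase with $J$, and $c_J-c_{J'}=\D_{J'}-\D_J$. Both identities follow from Pythagoras' theorem. \qed

\subsection{Properties of $\wid_\nu$ (Lemma~\ref{l:norm})}

The even function $\chi(y)=\exp\{-1/(2y^2)\}$, with $\chi(0)=0$, increases in $|y|$. Since $\chi''=(y^{-6}-3y^{-4})\chi$, it is convex on $|y|\le3^{-1/2}$. Also, $\chi(3^{-1/2})=\exp(-3/2)>1/8$. Hence $\{y:\sum_k\chi(y_k)\le\nu\}$ is a symmetric convex body, and $\wid_\nu$ is its gauge.

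The first pair of bounds follows by comparing the defining sum with its largest term and with $K$ times that term. For the second pair, $\wid_\nu\ge\wid_1$ is immediate. Adding $2\log(1/\nu)\|y\|_\infty^2$ to $x^2$ multiplies every term by at most $\nu$, which gives the remaining bound. \qed

\subsection{Expansion of the min--max aggregate (Lemma~\ref{l:mm})}

\emph{Location.} By symmetry of the array,
\[
\min_k\P_Ng_{*k}\le\min_j\max_k\P_Ng_{jk}\le\max_k\P_Ng_{*k}.
\]
Therefore $|\Gamma|\le\varepsilon+\max_k|\G_N(g_{*k}-g_{**})|$. Put $x=\wid_\nu(d_{*1},\dots,d_{*K})$. Apply Bernstein's inequality to the $k$th term with $y_k=\min\{x^2/(2d_{*k}^2),L\}$, taking $y_k=L$ if $d_{*k}=0$. The centered summands are bounded by $4B/\sqrt N$, and $\sum_k\exp(-y_k)\le2\nu$. Hence
\begin{equation}\label{eq:loc}
\P\big(|\Gamma|>x+\varepsilon+2BL/\sqrt N\big)\le4\nu\le1/2.
\end{equation}

\emph{Concentration.} Let $\xi_i$ be the array with entries $N^{-1/2}(g_{jk}-g_{**})(O_i)$, and let $\phi(\xi)=\min_j\max_k\xi_{jk}$. Then $\Gamma=\phi(\sum_i\xi_i)+\sqrt N\,\P g_{**}$. We have $\|\xi_i\|_\infty\le2B/\sqrt N$. Moreover,
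\[
\|g_{jk}-g_{**}\|\le\|g_{jk}-g_{jj}\|+\|g_{jj}-g_{j*}\|+\|g_{*j}-g_{**}\|\le3d,
\]
so each entry of $\xi_i$ has $L^2$ norm at most $3d/\sqrt N$.

We smooth both extrema by the log-sum-exp device, as used for maxima by Chernozhukov et al.\ (2013). For $\gamma>0$, put
\[
\phi_{\gamma,j}(\xi)=\gamma^{-1}\log\sum_k\exp(\gamma\xi_{jk}),\qquad
\phi_\gamma(\xi)=-\gamma^{-1}\log\sum_j\exp\{-\gamma\phi_{\gamma,j}(\xi)\}.
\]
Then $|\phi_\gamma-\phi|\le L/\gamma$, and the gradient of $\phi_\gamma$ is a probability vector. Along a direction $\zeta$, the first derivative of $\phi_{\gamma,j}$ is bounded by $\|\zeta\|_\infty$, and its second derivative lies in $[0,\gamma\|\zeta\|_\infty^2]$. The second derivative of $\phi_\gamma$ is a weighted mean of these second derivatives, minus $\gamma$ times a weighted variance of the first derivatives. Its absolute value is therefore at most $\gamma\|\zeta\|_\infty^2$.

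The array $\xi'=\sum_{i\ge2}\xi_i$ is independent of $\xi_1$. Taylor's theorem and Minkowski's inequality, applied conditionally on $\xi'$, give
\[
\big[\E\{\phi_\gamma(\xi'+\xi_1)-\phi_\gamma(\xi')\}^2\big]^{1/2}\le3d/\sqrt N+2\gamma B^2/N.
\]
By the Efron--Stein inequality, $\sd(\Gamma)\le3d+2\gamma B^2/\sqrt N+L/\gamma$. Optimizing over $\gamma$ yields
\[
\sd(\Gamma)\le3d+3B(L^2/N)^{1/4}.
\]

\emph{Conclusion.} By Chebyshev's inequality, $|\Gamma-\E\Gamma|\le2\sd(\Gamma)$ with probability at least $3/4$. Together with \eqref{eq:loc}, this implies $|\E\Gamma|\le x+\varepsilon+2BL/\sqrt N+2\sd(\Gamma)$. Let $\beta$ be the point of $[-x,x]$ nearest to $\E\Gamma$. Then $\{\E(\Gamma-\beta)^2\}^{1/2}\le3\sd(\Gamma)+\varepsilon+2BL/\sqrt N$. \qed

\subsection{Weak convergence, risk and coverage (Theorem~\ref{t:main})}

Let $\mathcal F$ be the $\sigma$-field of the first two folds. Put $g_{jk}=-\hat c_{Ijk}$, and define $d_{jk}$ and $d$ as in Lemma~\ref{l:mm}. Then $g_{**}=-\hat c_{I*}$ and $\hat\lambda-\tilde\theta=\min_j\max_k\P_Ng_{jk}$. By Assumption~\ref{a:bd}, the functions $\D_\theta$ and $c_J$ are uniformly bounded.

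\emph{Step 1: the second fold.} For a fixed $g$ with $|g|\le2B$, Bernstein's inequality gives, with probability at least $1-2\exp(-y)$,
\[
\big|\|g\|_{n_2}^2-\|g\|^2\big|\le2B\|g\|\sqrt{2y/n_2}+4B^2y/n_2.
\]
On this event, $|\|g\|_{n_2}-\|g\||\le5B\sqrt{y/n_2}$. Condition on the first fold, take $y=4L$, and use a union bound over the at most $2K^3$ functions $\hat c_i$ and $\hat c_{ijk}-\hat c_{ij}$. Since $L^2=o(n_2)$, all their empirical norms are within $o_\P(L^{-1/2})$ of their population norms.

By Lemma~\ref{l:norm}, coordinatewise errors of this size change $\wid_\nu$ by $o_\P(1)$. Consequently,
\begin{equation}\label{eq:bhat}
\max_j\wid_\nu(d_{j1},\dots,d_{jK})=\hat b+o_\P(1),\qquad d\le\frac{\hat b+o_\P(1)}{\sqrt{2\log(1/\nu)}},\qquad\hat b\le\hat b_*=b_n+o_\P(1).
\end{equation}
The last equality also uses Assumption~\ref{a:nuis}(iii) and Lemma~\ref{l:geom}. Next, $\|\hat c_I-\hat c_{I*}\|=d_{I*}\le d$ and $\|c_{I*}\|\le\sigma=\hat\sigma+o_\P(1)$. It follows that
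\begin{equation}\label{eq:Dhat}
\big|\hat\Delta^{1/2}-\|c_{I*}\|\big|\le d+o_\P(1).
\end{equation}

\emph{Step 2: the expansion.} Apply Lemma~\ref{l:mm} conditionally on $\mathcal F$. Every set $\{I,*,k\}$ contains $*$, so Assumption~\ref{a:nuis}(iii) gives $\varepsilon=o_\P(1)$ and $\|\hat c_{I*}-c_{I*}\|=o_\P(1)$. By \eqref{eq:bhat}, clipping $\beta$ to $[-\hat b,\hat b]$ changes it by $o_\P(1)$. We obtain an $\mathcal F$-measurable $\beta_n$ with $|\beta_n|\le\hat b$ such that
\begin{equation}\label{eq:exp}
\sqrt N(\hat\lambda-\tilde\theta)=-\G_Nc_{I*}+\beta_n+\mathrm{Rem},\qquad\{\E(\mathrm{Rem}^2\mid\mathcal F)\}^{1/2}\le9d+o_\P(1).
\end{equation}
Since $N/n\to1$, we also have $\sqrt N(\tilde\theta-\theta)=\G_N\D_\theta+o_\P(1)$.

\emph{Step 3: bounded price.} Suppose $b_n=O(1)$. Then $d=o_\P(1)$ by \eqref{eq:bhat}. Lemmas~\ref{l:geom} and~\ref{l:norm} give $\|c_{I*}-c_*\|=\rho_{*I}\le b_n/\sqrt{2\log(1/\nu)}\to0$. Thus $\hat\Delta=\Delta+o_\P(1)$ by \eqref{eq:Dhat}, and \eqref{eq:exp} yields
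\[
\sqrt N(\hat\lambda-\tilde\theta)=-\G_Nc_*+\beta_n+o_\P(1),\qquad
\sqrt N(\hat\lambda-\theta)=\G_N\D_*+\beta_n+o_\P(1).
\]
With $N/n\to1$ and Lyapunov's central limit theorem, this proves (i) and the expansion in (ii).

Now suppose also that $\liminf\Delta>0$. Put $\mu=\beta_n/\hat\Delta^{1/2}$, $G_0=\G_N\D_*/\sigma_*$ and $G_1=-\G_Nc_*/\sqrt\Delta$. Then $|\mu|\le\hat x\le b_n/\sqrt\Delta+o_\P(1)$. The Lipschitz property of $\delta_{\hat x}$ gives
\[
\sqrt n(\check\lambda-\theta)=\sigma_*G_0+\sqrt\Delta\,\{\mu-\delta_{\hat x}(\mu+G_1)\}+o_\P(1).
\]
The pair $(G_0,G_1)$ is independent of $\mathcal F$. By Lemma~\ref{l:geom}, it converges in law to two independent standard normal variables. For bounded $\hat x$, the square of the leading term, truncated at $C$, is a bounded Lipschitz function of this pair, with a uniformly bounded Lipschitz constant. Its conditional expectation is therefore at most $\sigma_*^2+\Delta\psi(\hat x)+o_\P(1)$. Monotonicity and continuity of $\psi$, and bounded convergence, complete the proof of (ii).

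\emph{Step 4: coverage and length.} We now make no assumption on $b_n$. Taking $a=0$ in \eqref{eq:H} shows that $\hat a\hat b\le\hat\HL\le z\hat\sigma$. Hence $\hat ad=o_\P(1)$ by \eqref{eq:bhat}. Multiplying \eqref{eq:exp} by the $\mathcal F$-measurable weight $\hat a$ gives
\[
\sqrt N\{\tilde\theta+\hat a(\hat\lambda-\tilde\theta)-\theta\}=\G_N(\D_\theta-\hat ac_{I*})+\hat a\beta_n+o_\P(1).
\]
By Lemma~\ref{l:geom}, the first term on the right has conditional variance
\[
s_n^2=\sigma^2-(2\hat a-\hat a^2)\|c_{I*}\|^2\ge\sigma_{I*}^2\ge\sigma_*^2\ge1/B.
\]
After division by $s_n$, it is asymptotically standard normal by the conditional Berry--Esseen theorem. By \eqref{eq:Dhat} and $\hat ad=o_\P(1)$, we have $\hat\HL=zs_n+\hat a\hat b+o_\P(1)$. Since $|\beta_n|\le\hat b$, each one-sided error probability is at most $\alpha/2+o(1)$.

For the length, it suffices to consider subsequences on which $b_n$ is bounded or tends to infinity. In the first case, evaluate the estimated criterion at the minimizer of the population criterion, and use Step~3 and \eqref{eq:bhat}. In the second case, $\HL(\sigma,\Delta,b_n)=z\sigma$ eventually, while $\hat\HL\le z\hat\sigma$. \qed

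\subsection{Unknown subset of covariates (Corollary~\ref{c:sub})}

Let $f=\sum_Tf_T$ be the Hoeffding decomposition over subsets $T$ of coordinates. Then $\E\var(f\mid W_{-i})=\sum_{T\ni i}\|f_T\|^2$. Conditioning on at most $s$ further coordinates adds only components $f_T$ that involve one of them. It therefore changes the conditional expectation of $f$ by at most $s\iota$ in squared norm.

This gives $\rho_{jk}^2\le s\iota/(4t^2)$ and $\|f-l_*\|^2\ge\var f-s\iota$. Since $L\le(s+1)\log p$, Lemma~\ref{l:norm} gives $b_n\to0$. Finally, $\Delta=t^{-2}\E\{e(1-e)(f-l_*)^2\}\ge B^{-2}(\var f-s\iota)$. \qed

\subsection{Lower bounds (Theorem~\ref{t:lower})}\label{app:lower}

We show that a mixture of laws, each having a valid candidate, is indistinguishable from a law that violates $S\indep W\mid V$ in the least favorable direction. The mixture argument is a weighted form of soft covering (Han and Verd\'u, 1993).

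\emph{Step 1: construction.} Unprimed quantities refer to $\P$, and $O$ denotes the original variables. Put
\[
l=\E(f\mid V),\quad r=f-l,\quad\varsigma^2=\E(r^2\mid V),\quad c=(e-S)r/t,\quad\eta_k=\rho_k/\sqrt\Delta .
\]
Then $\Delta=\|c\|^2=t^{-2}\E\{e(1-e)\varsigma^2\}>0$, the ratio $r/\varsigma$ is bounded, and $\bar\eta=\max_k\eta_k\to0$. For large $n$, define $\P_0$ by drawing $O$ from $\P$ and then drawing $U_1,\dots,U_K\in\{-1,1\}$ independently given $O$, with
\[
\E(U_k\mid O)=\eta_kr/\varsigma .
\]
The function $\zeta_k=(e-S)\varsigma U_k/(t\eta_k)$ satisfies $\E(\zeta_k\mid O)=c$ and $\|\zeta_k\|^2=\Delta/\eta_k^2$.

Write $\D_*=\D_Y+\D_X+\D_S+\D_W$ for the four terms of \eqref{eq:DJ}, with $\omega_J=\omega$ and $l_J=l$. Define $\P_{k,u,v}$ by
\[
\frac{d\P_{k,u,v}}{d\P_0}=\Big(1+\frac{v\D_S}{\sigma_*^2\sqrt n}+\frac{u\zeta_k}{\Delta\sqrt n}\Big)\prod_{i\in\{W,X,Y\}}\Big(1+\frac{v\D_i}{\sigma_*^2\sqrt n}\Big).
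\]
Define $\Q_{u,v}$ in the same way, with $c$ in place of $\zeta_k$. The family $\mathcal P_n$ consists of the laws $\P_{k,u,v}$ with $|u|,|v|\le C_0$ and $|u|\le C_0\rho_k\sqrt L$. We first treat $C_0$ as fixed. All estimates below are uniform over the family, so by a diagonal argument (a) remains true when $C_0\to\infty$ sufficiently slowly. This is our final choice of $\mathcal P_n$.

Each factor is $1+O(\epsilon_n)$ uniformly, where $\epsilon_n=\sqrt{L/n}=o(L^{-1/2})$. The factors tilt the laws of $S\mid W,U$, of $W$, of $X\mid A,W,S$ and of $SY\mid A,W,X,S$, and each has conditional mean one. They therefore define a probability law for large $n$. Under $\P_{k,u,v}$, the probability that $S=1$ given $(W,U)$ is a function of $(V,U_k)$. Thus candidate $k$ is valid.

The mechanisms for $A$, $X$ and $Y$ do not involve $U$, and $O$ has the same law under $\P_{k,u,v}$ as under $\Q_{u,v}$. The two laws therefore have the same parameter value, which we denote by $\theta_{u,v}$. It is a ratio of polynomials in $(u,v)/\sqrt n$, with denominator tending to $t$. Since $\D_\theta$ is a gradient, Lemma~\ref{l:geom} gives
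\begin{equation}\label{eq:shift}
\theta_{u,v}=\theta+(u+v)/\sqrt n+O(1/n).
\end{equation}

\emph{Step 2: proof of (a).} Let $\P'=\P_{k,u,v}$ and $*=k$, and mark quantities under $\P'$ by primes. As $d\P'/d\P_0=1+O(\epsilon_n)$, every nuisance function differs from its value under $\P_0$ by $O(\epsilon_n)$ in supremum norm. So do $\D_\theta$ and every $c_J$. The law of $(W,U)$ and the mechanisms for $X$ and $Y$ are tilted only by factors $1+O(n^{-1/2})$. Hence $l_J'=l_J+O(n^{-1/2})$, where $l_J$ is computed under $\P_0$.

For $|J|\le2$, let $\E_J$ and $\var_J$ denote moments given $V_J$ under $\P_0$. The corresponding law of $W$ has density $1+O(\bar\eta)$ with respect to its law given $V$. In particular, $l_J=l+O(\bar\eta)$, so the two variances converge as claimed, and Assumption~\ref{a:bd} holds with a larger constant. For $i\notin J$, Bayes' rule gives
\[
l_{J\cup\{i\}}-l_J=\frac{\eta_iU_i\var_J(r)}{\varsigma+\eta_iU_i\E_Jr}=\eta_iU_i\varsigma\,\{1+O(\bar\eta)\}.
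\]
By Lemma~\ref{l:geom}, $\rho'_{ji}=\{1+o(1)\}\rho_i+O(n^{-1/2})$ for $i\notin\{k,j\}$, while $\rho'_{ji}=0$ for $i\in\{k,j\}$. Deleting two coordinates of $\rho$ changes $\wid_\nu(\rho)$ by at most $2\|\rho\|_\infty\sqrt{2\log(1/\nu)}=o(1)$. Lemma~\ref{l:norm} now gives $b_n\to b$.

For Assumption~\ref{a:nuis}, choose fold sizes satisfying (i) and freeze all fits at their values under $\P_0$. That is, take $\hat c_J=c_J$, $\hat\sigma=\sigma$ and $\tilde\theta=\theta+n^{-1}\sum_i\D_\theta(O_i)$. Part (ii) follows from \eqref{eq:shift}, from $\P'\D_\theta=(u+v)/\sqrt n+O(1/n)$, and from $\D_\theta'-\D_\theta=O(\epsilon_n)$.

The first condition in (iii) holds because $c_J'-c_J=O(\epsilon_n)$. For the second, let $k\in J$. Then $e-e'$ is a function of $V_J$ of order $\epsilon_n$, so $\P_0\{(e-e')(f-l_J)\}=0$. Changing the law of $(W,U)$ to that under $\P'$ gives
\[
\P'c_J=t^{-1}\P'\{(e-e')(f-l_J)\}=O(\epsilon_n/\sqrt n)=o(n^{-1/2}).
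\]

\emph{Step 3: the mixture.} Call $(u,v)$ \emph{admissible} if $|u|<b$ or $u=0$. We claim that for each fixed admissible pair there are probability weights $\bar p_k$, supported on members of $\mathcal P_n$, such that
\begin{equation}\label{eq:tv}
\mathrm{TV}\Big(\sum_k\bar p_k\P_{k,u,v}^n,\ \Q_{u,v}^n\Big)\to0.
\end{equation}
For $u=0$ the laws coincide. Otherwise, fix $x\in(|u|,b)$ and $\gamma\in(u^2/x^2,1)$. Put $p_k=\exp\{-x^2/(2\rho_k^2)\}$ and $\mathcal K=\{k:\rho_k^2\ge x^2/(4L)\}$. Since $\wid_1(\rho)\to b>x$, we have $\sum_kp_k>1$ for large $n$. The indices outside $\mathcal K$ contribute at most $K\exp(-2L)\le1/2$. Normalizing $p_k$ on $\mathcal K$ thus gives weights $\bar p_k\le2p_k$. For $k\in\mathcal K$ we have $|u|\le2\rho_k\sqrt L$, so $\P_{k,u,v}\in\mathcal P_n$ for large $n$.

Write $\Q=\Q_{u,v}$ and $d\P_{k,u,v}/d\Q=1+\xi_k$. Then
\[
\xi_k=\frac{u(\zeta_k-c)}{\Delta\sqrt n}\{1+O(n^{-1/2})\},
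\]
where the factor in braces is a function of $O$. Uniformly in $k\in\mathcal K$,
\[
\E_\Q(\xi_k\mid O)=0,\qquad\|\xi_k\|_\infty\to0,\qquad n\E_\Q\xi_k^2=\{1+o(1)\}u^2/\rho_k^2.
\]
Let $\Lambda_k=d\P_{k,u,v}^n/d\Q^n$. Under $\P_{k,u,v}^n$, the mean of $\log\Lambda_k$ is
\[
n\E_\Q\{(1+\xi_k)\log(1+\xi_k)\}=\{1+o(1)\}u^2/(2\rho_k^2),
\]
and its variance is $O(\rho_k^{-2})$. Since $\gamma x^2>u^2$, Chebyshev's inequality gives
\[
\max_{k\in\mathcal K}\P_{k,u,v}^n(\Lambda_k>p_k^{-\gamma})=O(\|\rho\|_\infty^2)\to0.
\]

Under $\Q^n$, and given $O_1,\dots,O_n$, the $\Lambda_k$ are independent with mean one. Split each $\Lambda_k$ according to whether it exceeds $p_k^{-\gamma}$. The lower part has conditional second moment at most $p_k^{-\gamma}$, and the mean of the upper part is the probability just bounded. Therefore
\[
\E_{\Q^n}\Big|\sum_{k\in\mathcal K}\bar p_k\Lambda_k-1\Big|\le\Big(\sum_{k\in\mathcal K}\bar p_k^2p_k^{-\gamma}\Big)^{1/2}+o(1)\le\Big(2\max_kp_k^{1-\gamma}\Big)^{1/2}+o(1)\to0.
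\]
This proves \eqref{eq:tv}. Every component of the mixture has parameter $\theta_{u,v}$. Hence any uniform guarantee on $\mathcal P_n$ for a bounded loss, a coverage probability or a limit law also holds asymptotically under each admissible $\Q_{u,v}$.

\emph{Step 4: proof of (b) and (d).} Uniformly on the sample space,
\[
d\Q_{u,v}/d\P_0=1+n^{-1/2}(uc/\Delta+v\D_*/\sigma_*^2)+O(1/n).
\]
This ratio depends only on $O$, whose law under $\P_0$ is fixed. The functions $c$ and $\D_*$ are bounded and orthogonal. The family $\Q_{u,v}^n$ is therefore locally asymptotically normal. Its limit experiment consists of independent $\mathcal N(u,\Delta)$ and $\mathcal N(v,\sigma_*^2)$ observations, and by \eqref{eq:shift} the target is $u+v$.

Fix finite $x_0$ and finite $x_1<b/\sqrt\Delta$, taking $x_1=0$ if $b=0$. Give $v/\sigma_*$ and $u/\sqrt\Delta$ independent least favorable priors on $[-x_0,x_0]$ and $[-x_1,x_1]$. The posteriors are independent, so the Bayes risk for $u+v$ in the limit experiment is $\sigma_*^2\psi(x_0)+\Delta\psi(x_1)$.

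The prior has finite support. Clip $\sqrt n(T_n-\theta)$ to a bounded interval containing all values of $u+v$ in its interior. For large $C$, the squared error of the clipped estimator is at most the truncated loss of $T_n$. Any subsequence has a further subsequence along which the clipped estimator converges in law under every support point. By the asymptotic representation theorem (van der Vaart, 1998, Theorems 9.3 and 9.4), the limits are the laws of a single randomized estimator in the limit experiment. Its average risk is at least the Bayes risk. Using Step~3 and letting $x_0\to\infty$ and $x_1\uparrow b/\sqrt\Delta$ proves (b).

For (d), put $\kappa^2=u^2/\Delta+v^2/\sigma_*^2$. Local asymptotic normality gives $\mathrm{TV}(\Q_{u,v}^n,\P_0^n)\to2\Phi(\kappa/2)-1$. For admissible $(u,v)$, the limit laws of $\sqrt n(T_n-\theta)$ under these two sequences are $\mathcal N(u+v,\sigma_T^2)$ and $\mathcal N(0,\sigma_T^2)$. Total variation cannot increase on passing to a statistic or to weak limits, so $|u+v|\le\kappa\sigma_T$. Take $(u,v)=\epsilon(\Delta,\sigma_*^2)$ with $0<\epsilon<b/\Delta$. Then $u+v=\epsilon\sigma^2$ and $\kappa=\epsilon\sigma$, which gives $\sigma\le\sigma_T$.

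\emph{Step 5: the formula for $\HL$ and proof of (c).} If $|u|\le b$ and $\kappa\le z$, the Cauchy--Schwarz inequality gives, for every $a\in[0,1]$,
\[
u+v\le ab+z\{(1-a)^2\Delta+\sigma_*^2\}^{1/2}.
\]
The right side is the criterion in \eqref{eq:H}. If $b\ge z\Delta/\sigma$, equality holds at $a=0$ and $(u,v)=(z/\sigma)(\Delta,\sigma_*^2)$. Otherwise it holds at
\[
u=b,\qquad v=\sigma_*(z^2-b^2/\Delta)^{1/2},\qquad1-a=b\sigma_*^2/(\Delta v)\in[0,1).
\]
This proves the closed form for $\HL$. After shrinking $(u,v)$ slightly, it also shows that $\HL(\sigma,\Delta,b)$ is the supremum of $u+v$ over admissible pairs with $\kappa<z$.

Suppose $\ell<\HL(\sigma,\Delta,b)$, and choose such a pair with $u+v>\ell$. By contiguity, the interval has length at most $2\ell/\sqrt n$ with probability tending to one under both $\Q_{u,v}^n$ and $\Q_{-u,-v}^n$. Consider the test that selects $\Q_{u,v}$ when the upper endpoint is at least $\theta_{u,v}$.

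By Step~3, its error probability under $\Q_{u,v}^n$ is at most $\alpha/2+o(1)$. Under $\Q_{-u,-v}^n$, an error together with the length bound places the lower endpoint above $\theta_{-u,-v}$, by \eqref{eq:shift}. This error probability is thus also at most $\alpha/2+o(1)$. However, local asymptotic normality implies that the smallest possible sum of the two error probabilities tends to $2\Phi(-\kappa)>\alpha$. This contradiction proves (c). \qed

\end{document}
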